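\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\WN}{\mathcal{W}_N}
\newcommand{\Hm}{\mathcal{H}_m}
\newcommand{\RN}{\mathcal{R}_N}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{An elementary proof of soft-edge universality in one-cut unitary-invariant matrix models with even polynomial potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of soft-edge universality for unitary-invariant random matrices whose potential is an even polynomial of fixed degree and whose Dyson density fills a single interval. Suppose that the density vanishes at the edge with exponent $m+\frac12$, $m$ even, and with a normalized amplitude of order $N$. Then the scaled two-point kernel tends to the reproducing kernel of an explicit space of entire functions that depends on $m$ alone. The proof uses Cauchy's formula and Lagrange interpolation, and needs no asymptotics of orthogonal polynomials. For $m=0$ the limit is the Airy kernel. For $m\ge2$ we prove that it is not the Bessel-function kernel proposed by Kanzieper and Freilikher: their universality claim is true, but their formula has to be replaced.
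\end{abstract}

\maketitle

Near an endpoint of the spectrum, the eigenvalue correlations of a large random matrix retain very little information about the ensemble. Following Bowick and Br\'ezin \cite{BB}, Kanzieper and Freilikher \cite{KF} argued that only the exponent with which the bulk density vanishes survives, and they proposed a closed formula for the limiting kernel. This paper gives an elementary proof of the first assertion and decides when the second is correct.

The model is that of Ref.~\cite{KF}. An $N\times N$ Hermitian matrix $\mathbf H$ has probability density proportional to $\exp\{-2\operatorname{Tr}V(\mathbf H)\}$, where
\begin{equation}
V(\ve)=\sum_{k=1}^p\frac{d_k}{2k}\,\ve^{2k},\qquad d_p>0. \label{V}
\end{equation}
The degree is fixed, while the real coefficients $d_k$ may depend on $N$. The $n$-point correlation functions are $\det[K_N(\ve_i,\ve_j)]_{i,j\le n}$, where $K_N$ is the kernel of the orthogonal projection of $L^2(\R)$ onto the functions $Pe^{-V}$, $P$ a polynomial of degree less than $N$. The Dyson density on an interval $[-D_N,D_N]$ is
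\begin{equation}
\rho_D(\ve)=\frac1\pi M(\ve)\sqrt{D_N^2-\ve^2}, \label{Dyson}
\end{equation}
where $M$ is the polynomial part at infinity of $V'(\ve)/\sqrt{\ve^2-D_N^2}$. We make the two assumptions of Ref.~\cite{KF}, in the following precise form.

(H1) {\it Single interval.} The function $\rho_D$ is the equilibrium density. That is, it is nonnegative on $[-D_N,D_N]$, it has mass $N$, and $V(\ve)-\int\log|\ve-t|\,\rho_D(t)\,dt$ attains its minimum over $\R$ throughout that interval.

(H2) {\it Edge of order $m$.} For a fixed even $m\ge0$, a fixed $\kappa>0$ and polynomials $\RN$,
\begin{equation}
\rho_D(\ve)=\left(1-\ve^2/D_N^2\right)^{m+1/2}\RN(\ve/D_N),\qquad D_N\RN(1)\ge\kappa N. \label{H2}
\end{equation}

We check below that every $N$-independent potential (\ref{V}) satisfies both assumptions with $m=0$ for large $N$, and that every even $m$ can be reached by tuning the coefficients.

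Three lines of rigorous work bear on the problem.

$\bullet$ {\it Riemann--Hilbert analysis} gives the Airy kernel for $m=0$ \cite{DKMVZ,DG}. For $m\ge2$ it gives kernels built from the Painlev\'e I hierarchy \cite{CIK}. Convergence to them was proved by Claeys and Vanlessen for $m=2$ \cite{CV}, and recently by Dai, Du and Lu for all even $m\ge2$ \cite{DDL}. These proofs use a chain of transformations of a matrix boundary value problem, global and local parametrices, and a small-norm argument. For $m\ge2$ they also need the solvability of a Painlev\'e model problem.

$\bullet$ {\it Methods for the regular edge}, $m=0$, use recurrence coefficients \cite{PS}, tridiagonal models \cite{KRV}, rigidity and Dyson Brownian motion \cite{BEY}, transport maps \cite{BFG}, or loop equations \cite{BH}. They rest on prior estimates for the ensemble.

$\bullet$ {\it Entire-function methods} are the closest to ours. Lubinsky \cite{Lub} treated scaled kernels as a normal family and identified their limits through a reproducing property. Levin and Lubinsky studied the space reproduced by the Airy kernel \cite{LL1}, and showed that Airy universality is equivalent to universality along the diagonal \cite{LL2}, which then has to be established separately.

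Our proof takes the normal-family idea from the last approach and completes it with one interpolation estimate. It treats all $m$ at once and uses no prior estimate for the ensemble. Set
\begin{equation}
\nu=m+\tfrac32,\qquad \theta(z)=\frac{z^\nu}{\nu},\qquad
L=4\left(\frac{\pi D_N\RN(1)}2\right)^{1/\nu},\qquad
\ve_s=D_N\left(1+\frac{2s}L\right), \label{scale}
\end{equation}
with the principal branch of $z^\nu$. This is the scaling of Ref.~\cite{KF}. Let $\Hm$ be the space of entire functions $f$ that are square integrable on $\R$ and satisfy
\begin{equation}
f(z)\,e^{\theta(z)}=\frac1\pi\int_{-\infty}^0\frac{f(x)\,\sin(|x|^\nu/\nu)}{z-x}\,dx,
\qquad z\notin(-\infty,0]. \label{space}
\end{equation}
Unless marked otherwise, norms and inner products are those of $L^2(\R)$.

\medskip
{\bf Theorem.} {\it For every even $m\ge0$, the space $\Hm$ is closed in $L^2(\R)$ and has a reproducing kernel $K^{(m)}$. For any sequence of potentials (\ref{V}) satisfying (H1) and (H2),
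\begin{equation}
\lim_{N\to\infty}K_N(\ve_s,\ve_{s'})\,\frac{d\ve_s}{ds}=K^{(m)}(s,s'), \label{main}
\end{equation}
uniformly for $s,s'$ in compact sets. Hence all scaled correlation functions have limits that depend only on $m$. For $m=0$,
\begin{equation}
K^{(0)}(s,s')=\frac{\Ai(s)\Ai'(s')-\Ai'(s)\Ai(s')}{s-s'}. \label{Airy}
\end{equation}
For every even $m$, the kernel extends to an entire function of both variables, and there is $c_m>0$ such that}
\begin{equation}
\frac{c_m}{(1+s)^2}\,e^{-2s^\nu/\nu}\le K^{(m)}(s,s)\le\frac1{\pi^2s}\,e^{-2s^\nu/\nu},\qquad s>0. \label{tail}
\end{equation}
\medskip

By (\ref{tail}), the limits are nonzero and are different for different $m$. The density may vanish inside the interval, and the minimum in (H1) may also be attained outside it. Both possibilities are excluded in Refs.~\cite{CV,DDL}.

One part of the main result of Ref.~\cite{KF} is absent from the theorem because it is false. For $m\ge2$ the limit is not the Bessel-function kernel of Eqs.~(5)--(7) there, as we prove at the end of Part B. That kernel was derived from formal differential equations, Eqs.~(25) and (26) there, which we neither use nor assert.

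\medskip
{\bf A.} We begin with three facts that hold at every fixed $N$ and use only (H1). In this part $C$ and $c$ denote positive constants that depend only on $p$.

In the variable $s$ the support is $[-L,0]$, and it carries the density $\rho(x)=(2D_N/L)\rho_D(\ve_x)$ of mass $N$. The scaled kernel $k_N(s,s')=(2D_N/L)K_N(\ve_s,\ve_{s'})$ is the reproducing kernel of
\[
\WN=\{P(z)e^{-V(\ve_z)}:\ \deg P<N\}\subset L^2(\R).
\]
For $z\notin(-\infty,0]$ put
\[
\varphi(z)=V(\ve_z)-\ell-\int_{-L}^0\log(z-x)\,\rho(x)\,dx,
\]
with the real constant $\ell$ chosen so that $\varphi(0)=0$. Since the mass is an integer, $e^\varphi$ continues analytically to $\C\setminus[-L,0]$. Its modulus is continuous on $\C$, and (H1) gives $|e^\varphi|\ge1$ on $\R$.

The function $V'(\ve)-M(\ve)\sqrt{\ve^2-D_N^2}$ is odd and bounded, so it vanishes at infinity. Its jump across $[-D_N,D_N]$ is $-2\pi i\rho_D$. By Cauchy's formula it equals $\int\rho_D(t)\,dt/(\ve-t)$. Therefore
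\begin{equation}
\varphi(z)=\int_{D_N}^{\ve_z}M(t)\sqrt{t^2-D_N^2}\,dt. \label{phi}
\end{equation}
In particular, the boundary values on $[-L,0]$ are $\varphi(x\pm i0)=\mp i\pi n(x)$, where $n(x)=\int_x^0\rho$.

\medskip
{\it Lemma 1 (Cauchy representation). Every $F\in\WN$ satisfies}
\begin{equation}
F(z)\,e^{\varphi(z)}=\frac1\pi\int_{-L}^0\frac{F(x)\sin\pi n(x)}{z-x}\,dx,\qquad z\notin[-L,0]. \label{Cauchy}
\end{equation}

{\it Proof.} The left side is a polynomial of degree less than $N$ times $\exp\{-\int\log(z-x)\rho(x)dx\}$. It is bounded and analytic off $[-L,0]$, and it is $O(1/z)$ at infinity. So it is the Cauchy integral of its jump, which is $-2iF\sin\pi n$. $\square$

\medskip
Equation (\ref{space}) is the formal limit of (\ref{Cauchy}). The real task is to show that every solution of (\ref{space}) is a limit of elements of $\WN$. We do this by interpolation, at nodes given by Totik's discretization of a potential \cite{Totik}. Related uses of such discretizations appear in Refs.~\cite{LS,DT}.

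Divide $[-L,0]$ into consecutive intervals $\Delta_1,\dots,\Delta_N$ of $\rho$-mass one, starting from $0$, and call them cells. Let $x_j=\int_{\Delta_j}x\rho(x)\,dx$ be their centers of mass, and set
\[
E(z)=e^{\ell-V(\ve_z)}\prod_{j=1}^N(z-x_j).
\]
Write $\Gamma_r$ for the circle $|z|=r$. Call $r>0$ {\it admissible} if $-r$ is an endpoint of a cell.

\medskip
{\it Lemma 2 (discretization). We have $|Ee^\varphi|\le C$ on $\C$, and hence $|E|\le C$ on $\R$. Moreover, $|Ee^\varphi|\ge c$ on $[0,\infty)$ and on $\Gamma_r$ for every admissible $r$.}

{\it Proof.} On $[-L,0]$ the function $\rho^2$ is a polynomial of degree at most $4p-2$. Consequently, for a cell $\Delta$ and an interval $J$ with $\Delta\subset J\subset[-L,0]$,
\begin{equation}
\max_J\rho\le\frac C{|\Delta|}\left(\frac{|J|}{|\Delta|}\right)^{2p-1}. \label{poly}
\end{equation}
To see this, rescale $\Delta$ to $[0,1]$ and note that, by homogeneity and compactness, the coefficients of a polynomial $Q$ of that degree are bounded by $C(\int_0^1|Q|^{1/2})^2$. Taking $J=\Delta=\Delta_j$ gives $\rho\le C/|\Delta_j|$ on $\Delta_j$. It follows that $x_j$ is at distance at least $c|\Delta_j|$ from both ends of $\Delta_j$.

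Put $u_j=|z-x_j|/|\Delta_j|$ and write
\[
\log|E(z)e^{\varphi(z)}|=\sum_{j=1}^Ne_j,\qquad
e_j=\log|z-x_j|-\int_{\Delta_j}\log|z-x|\,\rho(x)\,dx.
\]
Then
\begin{equation}
e_j=O(u_j^{-2})\quad\text{if }u_j\ge2,\qquad\quad e_j=\log u_j+O(1)\quad\text{if }u_j\le2. \label{ej}
\end{equation}
For the first estimate, expand $\log[1-(x-x_j)/(z-x_j)]$; the linear term integrates to zero by the choice of $x_j$. The second follows from $\rho\le C/|\Delta_j|$ and the local integrability of the logarithm.

Thus $e_j\le C(1+u_j)^{-2}$ for all $z$. If $z\ge0$, then $|z-x_j|\ge|x_j|$. If $z\in\Gamma_r$, then $|z-x_j|\ge|r+x_j|$. So on the sets named in the lemma $u_j\ge c$ for every $j$, and (\ref{ej}) gives $|e_j|\le C(1+u_j)^{-2}$. It remains to prove that
\[
\sum_j(1+u_j)^{-2}\le C\qquad\text{for all }z.
\]

Replacing $z$ by the nearest point of $[-L,0]$ increases no $u_j$, so assume $z\in\Delta_a$. The term $j=a$ is at most one. We treat $j>a$; the terms $j<a$ are handled in the same way. For $k\ge1$ let $J_k=\Delta_{a+1}\cup\dots\cup\Delta_{a+k}$ and $t_k=|J_k|$, with $t_0=0$, and let $q_k=(t_k-t_{k-1})/t_k$. Since $|z-x_{a+k}|\ge t_{k-1}$, we have $(1+u_{a+k})^{-1}\le q_k$. The interval $J_1$ has mass one, so (\ref{poly}) with $\Delta=\Delta_{a+k}$ gives
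\[
\frac1{t_1}\le\max_{J_k}\rho\le\frac C{t_k\,q_k^{2p}}.
\]
Hence $q_k\le C(t_1/t_k)^\alpha$ with $\alpha=1/(2p)$, and
\[
\sum_kq_k^2\le1+C\sum_{k\ge2}\left(\frac{t_1}{t_k}\right)^{\alpha}\frac{t_k-t_{k-1}}{t_k}
\le1+Ct_1^\alpha\int_{t_1}^\infty\frac{dt}{t^{1+\alpha}}=1+\frac C\alpha.\qquad\square
\]

\medskip
We shall use twice that the integral operator with kernel $1/|t-x|$ is bounded from $L^2(\Gamma_r)$ to $L^2(\R)$, and by duality from $L^2(\R)$ to $L^2(\Gamma_r)$, with a norm independent of $r$. Here $\Gamma_r$ carries arc length. By scaling and symmetry it suffices to take $t=e^{i\beta}$ with $0\le\beta\le\pi/2$. Then $|t-x|\ge2\beta/\pi$ and $|t-x|\ge|x-1|-\beta$, so $|t-x|\ge(\beta+|x-1|)/(1+\pi)$. The claim thus reduces to {\it Hilbert's inequality}, which says that the kernel $1/(\beta+y)$ defines an operator of norm $\pi$ on $L^2(0,\infty)$.

\medskip
{\it Lemma 3 (interpolation). If $f$ is entire and square integrable on $\R$, and $r$ is admissible, then}
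\begin{equation}
\dist(f,\WN)\le\|f\|_{L^2(|x|>r)}+C\,\|fe^\varphi\|_{L^2(\Gamma_r)}. \label{interp}
\end{equation}

{\it Proof.} The Lagrange interpolant
\[
F(z)=\sum_{|x_j|<r}\frac{f(x_j)\,E(z)}{E'(x_j)(z-x_j)}
\]
belongs to $\WN$. For real $x\ne\pm r$, the residue theorem gives Hermite's remainder formula
\[
f(x)\,\mathbf 1_{|x|<r}-F(x)=\frac{E(x)}{2\pi i}\oint_{\Gamma_r}\frac{f(t)\,dt}{E(t)(t-x)}.
\]
By Lemma 2, the modulus of the right side is at most $C\int_{\Gamma_r}|f(t)e^{\varphi(t)}|\,|t-x|^{-1}|dt|$. Now apply Hilbert's inequality. $\square$

\medskip
{\bf B.} We now assume (H2) as well and let $N\to\infty$, so that $L\to\infty$. Constants may also depend on $m$ and $\kappa$, and $N$ is taken large. Since $m$ is even, Eqs.~(\ref{H2}), (\ref{scale}) and (\ref{phi}) give, for $|z|<L$ off the cut,
\[
\varphi'(z)=z^{\nu-1}\left(1+\frac zL\right)^{\nu-1}\frac{\RN(1+2z/L)}{\RN(1)}.
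\]
The polynomials $\RN/\RN(1)$ have bounded degree, are nonnegative on $[-1,1]$, and satisfy
\[
\int_{-1}^1(1-t^2)^{m+1/2}\,\frac{\RN(t)}{\RN(1)}\,dt=\frac N{D_N\RN(1)}\le\frac1\kappa.
\]
Their coefficients are therefore bounded. It follows that
\begin{equation}
\varphi(z)\to\theta(z),\qquad\pi n(x)\to|x|^\nu/\nu, \label{conv}
\end{equation}
uniformly on bounded subsets of the cut plane and of $(-\infty,0]$, respectively.

The next two steps show that $\WN$ converges to $\Hm$ in the sense of Mosco \cite{Mosco}. The third deduces the convergence of the kernels.

\medskip
{\it Step 1: limits of elements of $\WN$ lie in $\Hm$.} The Cauchy--Schwarz inequality in (\ref{Cauchy}) gives $|F(z)e^{\varphi(z)}|\le\|F\|\,(\pi|\operatorname{Im}z|)^{-1/2}$. This bound is integrable over $\Gamma_{2r}$. So Cauchy's formula on $\Gamma_{2r}$ and (\ref{conv}) yield, for each $r$ and all large $N$,
\begin{equation}
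\max_{|z|\le r}|F(z)|\le C_r\|F\|,\qquad F\in\WN. \label{eval}
\end{equation}
The same argument applied to (\ref{space}) proves (\ref{eval}) on $\Hm$. A Cauchy sequence in $\Hm$ therefore converges both in $L^2(\R)$ and locally uniformly on $\C$, and its limit satisfies (\ref{space}). Thus $\Hm$ is closed. Also, for each real $s'$ there is a unique $K^{(m)}(\cdot,s')\in\Hm$ with $f(s')=\langle f,K^{(m)}(\cdot,s')\rangle$ for all $f\in\Hm$.

Now let $F_N\in\WN$ have bounded norms. By (\ref{eval}) and Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire function $f$. Because the norms are bounded, $f\in L^2(\R)$ and $F_N\to f$ weakly. For the same reason $\mathbf 1_{[-L,0]}F_N\sin\pi n$ tends weakly to $f(x)\sin(|x|^\nu/\nu)$ in $L^2(-\infty,0)$. So (\ref{Cauchy}) passes to the limit, and $f\in\Hm$.

\medskip
{\it Step 2: every $f\in\Hm$ is an $L^2$ limit of elements of $\WN$.} We first show that
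\begin{equation}
\eta(r):=\|fe^\theta\|_{L^2(\Gamma_r)}\to0\qquad\text{as }r\to\infty. \label{eta}
\end{equation}
Split the integral in (\ref{space}) at a fixed point $-X$. The part over $[-X,0]$ is $O(1/r)$ on $\Gamma_r$, so it contributes $O(r^{-1/2})$ to $\eta(r)$. By Hilbert's inequality the rest contributes at most $C\|f\|_{L^2(-\infty,-X)}$, which is small for large $X$. This proves (\ref{eta}).

Given $r_0>0$, define $r_1$ by $r_1^\nu=r_0^\nu+2\pi\nu$. By (\ref{conv}), the mass of $[-r_1,-r_0]$ tends to $2$. So for large $N$ there is an admissible $r\in[r_0,r_1]$, and $|e^\varphi|\le2|e^\theta|$ on $\Gamma_r$. Lemma 3 gives
\[
\limsup_{N\to\infty}\dist(f,\WN)\le\|f\|_{L^2(|x|>r_0)}+C\sup_{r\ge r_0}\eta(r).
\]
The right side tends to zero as $r_0\to\infty$.

\medskip
{\it Step 3: convergence of the kernels.} Fix a real $s'$. The norm of $k_N(\cdot,s')$ is the norm of evaluation at $s'$ on $\WN$, so it is bounded by (\ref{eval}). Let $k\in\Hm$ be any subsequential limit supplied by Step 1. Given $f\in\Hm$, Step 2 provides $F_N\in\WN$ with $\|F_N-f\|\to0$. By Step 1, $F_N\to f$ locally uniformly as well. Along the subsequence,
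\[
f(s')=\lim F_N(s')=\lim\langle F_N,k_N(\cdot,s')\rangle=\langle f,k\rangle.
\]
Hence $k=K^{(m)}(\cdot,s')$, whatever the subsequence, and (\ref{main}) holds pointwise on $\R^2$. In particular $K^{(m)}$ is real and symmetric there.

Finally, $k_N(z,w)=\sum_j\psi_j(z)\psi_j(w)$ for a real orthonormal basis $\psi_j$ of $\WN$. These kernels are entire in $(z,w)$, and (\ref{eval}) bounds them by $C_r^2$ for $|z|,|w|\le r$. By Montel's theorem and the identity theorem, they converge uniformly on compact subsets of $\C^2$ to an entire function. This proves the universality statement (\ref{main}).

\medskip
It remains to exhibit potentials that satisfy the assumptions and to examine the limit.

\medskip
{\it Examples.} By (\ref{phi}) and evenness, (H1) holds whenever $M\ge0$ on $\R$ and $\rho_D$ has mass $N$. Let $V$ be independent of $N$, and regard the endpoint $D$ as a variable. As $D\to\infty$,
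\[
\frac{M(Dt)}{d_pD^{2p-2}}\to\sum_{j=0}^{p-1}\binom{2j}j4^{-j}\,t^{2p-2-2j}
\]
coefficient by coefficient. So the even polynomial $M$ is positive on $\R$ for large $D$. The mass of $\rho_D$ is continuous in $D$ and asymptotic to a positive multiple of $D^{2p}$, so for large $N$ it equals $N$ at some large $D=D_N$. Then (H2) holds with $m=0$, because $D_N\RN(1)=D_N^2M(D_N)/\pi$ is also of order $D_N^{2p}$.

For any even $m$, take $D_N=1$ and let $V'$ be the polynomial part of $bN(\ve^2-1)^{m+1/2}$. Then $M=bN(\ve^2-1)^m\ge0$. Both assumptions hold once the constant $b>0$ is chosen to make the mass equal to $N$.

\medskip
{\it The Airy kernel.} Let $m=0$, so that $\theta=\frac23z^{3/2}$. Put $\omega=e^{2\pi i/3}$ and $a_\pm(z)=-\omega^{\mp1}\Ai(\omega^{\mp1}z)$. We use the following classical facts \cite{DLMF}:
\[
\Ai=a_++a_-,\qquad a_+\Ai'-a_+'\Ai=\frac1{2\pi i},
\]
and, as $z\to\infty$,
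\[
\Ai(z)=O(|z|^{-1/4}|e^{-\theta}|)\ \text{ in }\C,\qquad
a_\pm(z)=O(|z|^{-1/4}|e^{\theta}|)\ \text{ for }\pm\operatorname{Im}z\ge0.
\]
The derivatives obey the same bounds with $|z|^{1/4}$ in place of $|z|^{-1/4}$.

Fix $w$ with $\operatorname{Im}w>0$, and let $A(z)$ be the right side of (\ref{Airy}) at $(s,s')=(z,w)$. It is entire and $Ae^\theta=O(|z|^{-3/4})$. So $A\in L^2(\R)$, and $Ae^\theta$ is the Cauchy integral of its jump. In other words, $A\in\mathcal H_0$. Write $A=A_++A_-$, where
\[
A_\pm(z)=\frac{a_\pm(z)\Ai'(w)-a_\pm'(z)\Ai(w)}{z-w}.
\]
For $f\in\mathcal H_0$, integrate $fA_+$ around the upper half of the disc $|z|\le r$ and $fA_-$ around the lower half. The arcs contribute $O(r^{-1/4}\eta(r))$, which tends to zero. The only pole enclosed is that of $A_+$ at $w$, with residue $1/(2\pi i)$. Hence $\int_\R fA=f(w)$. Taking $f=K^{(0)}(\cdot,s)$ gives $A(s)=K^{(0)}(w,s)$. Letting $w\to s'$ proves (\ref{Airy}).

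\medskip
{\it The density of states.} The number $K^{(m)}(s,s)$ is the squared norm of evaluation at $s$ on $\Hm$. So the upper bound in (\ref{tail}) is the Cauchy--Schwarz inequality applied to (\ref{space}).

For the lower bound, take the second example above and the function $F(z)=E(z)/(z-x_1)\in\WN$. By (\ref{conv}), $x_1$ stays bounded. By Lemma 2 and (\ref{conv}), $|E|\le C$ on $\R$ and on the circle $|z-x_1|=1$. The maximum principle then gives $|F(x)|\le C\min(1,|x-x_1|^{-1})$ on $\R$, so $\|F\|\le C$. For $s\ge0$, the lower bound in Lemma 2 yields
\[
k_N(s,s)\ge\frac{|F(s)|^2}{\|F\|^2}\ge\frac{c\,e^{-2\varphi(s)}}{(1+s)^2}.
\]
Letting $N\to\infty$ completes the proof of the theorem. It also shows that $K^{(m)}(0,0)>0$.

\medskip
{\it Failure of the Bessel formula for $m\ge2$.} The kernel of Ref.~\cite{KF} is built from a function $G$ which, for $s>0$, is a positive multiple of
\[
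s^{(m+1)/2}\left[I_{-\lambda}(s^\nu/\nu)-I_\lambda(s^\nu/\nu)\right],\qquad\lambda=\frac{m+1}{2\nu}.
\]
The series for $I_{\pm\lambda}$ show that $G$ and $\widetilde G=s^{-m}G'$ are power series in $s$, with
\[
G(s)=\gamma_0-\gamma_1s^{m+1}+O(s^{2m+3}),\qquad
\widetilde G(s)=-(m+1)\gamma_1+O(s^{m+2}),\qquad\gamma_0,\gamma_1>0.
\]
As printed in Eq.~(5) there, the kernel is $[G(s)G'(s')s^{-m}-G(s')G'(s)s'^{-m}]/(s-s')$. For $m\ge2$ and a small fixed $s'>0$, this is unbounded as $s\downarrow0$. It cannot be the entire function $K^{(m)}$.

The two powers appear to have been interchanged by a misprint, since Eqs.~(30) and (32) there correspond to
\[
B(s,s')=\frac{G(s)\widetilde G(s')-G(s')\widetilde G(s)}{s-s'}.
\]
This version fails as well. Its diagonal is $G'\widetilde G-G\widetilde G'=O(s^m)$, so $B(0,0)=0$ for $m\ge2$, whereas $K^{(m)}(0,0)>0$. The failure can even be seen without our theorem. Since $B(0,s)=(m+1)\gamma_1^2s^m+O(s^{m+1})$, the two-point correlation function $B(0,0)B(s,s)-B(0,s)^2$ would be negative for small $s>0$.

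This agrees with earlier findings. The derivation in Ref.~\cite{KF} replaces the recurrence coefficients by their leading term, while at $m=2$ their correction is known to occur on the scale $N^{-2/7}$ of the edge window itself \cite{CV}. Akemann, Damgaard, Magnea and Nishigaki \cite{ADMN} observed the analogous breakdown at a multicritical origin.

\medskip
In summary, for even polynomial potentials satisfying (H1) and (H2), soft-edge universality of every even order follows from two contour integrals. Cauchy's formula places all limits of weighted polynomials in $\Hm$, and Hermite's formula shows that they fill it. The limit is the Airy kernel for $m=0$ and differs from the proposed Bessel kernel for $m\ge2$. Since Ref.~\cite{DDL} covers the second example above, $K^{(m)}$ coincides for $m\ge2$, up to a change of scale, with the Painlev\'e kernel found there at zero deformation parameters. Our proof does not use or rederive that description. Nor does it treat the analytic potentials and double-scaling limits that Riemann--Hilbert analysis can reach.

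\end{document}
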